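\documentclass{amsart}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{property}[thm]{Property}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}

\begin{document}

\title[ERLANG'S FORMULAE AS BOUNDS IN $M/GI/m/n$ QUEUES]
{ERLANG'S FORMULAE BOUND LOSSES AND DELAYS IN $M/GI/m/n$ QUEUES WITH
HYPOEXPONENTIAL SERVICE}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the $M/GI/m/n$ queue in which a service time is a constant
plus a sum of independent exponential variables. This includes all
Erlang distributions. For all $m$, all finite $n$ and all loads, we
prove that the loss probability is at most that of the $M/M/m/n$ queue
with the same means. At critical load, the expected number of losses in
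a busy period is at least $m^m/m!$. For a stable queue with unlimited
waiting room, Erlang's delay formula bounds the whole tail of the
waiting time. The last two statements fail for some NBU distributions.
The bounds follow from a general theorem on finite monotone Markov
systems: the states seen by events of different types can be coupled so
that they lie on one cycle containing exactly one event of each type.
\end{abstract}
\maketitle

\section{Introduction}

\noindent Multiserver systems are commonly dimensioned by Erlang's
formulae, which assume exponential service times. If there are no
waiting places the assumption is harmless, since only the mean service
time matters (Sevastyanov \cite{Sev}). A single waiting place destroys
this insensitivity. (We write $M/GI/m/n$ for the first-come
first-served system with Poisson arrivals of rate $\lambda$, with $m$
servers and $n\leq\infty$ waiting places. Service times have
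distribution function $G$ and mean $1/\mu$.)

In practice Erlang's formulae are expected to err on the safe side
when service is more regular than exponential. The standard model of
such service is the Erlang distribution. The corresponding multiserver
queues can be solved numerically \cite{MM} and have long been tabulated
\cite{HY}, and Erlang's delay probability is a common approximation for
them \cite{Tijms}. For constant service and $n=\infty$ there are exact
formulae \cite{Franx}.

Comparison theorems are harder to obtain. For one server, the loss
probability is monotone in the convex order of service times (Miyazawa
and Shanthikumar \cite{MS}). For several servers customers overtake one
another, and the usual convexity arguments fail (Whitt \cite{Whitt}).
Known bounds on multiserver delays compare the system with a
single-server queue, as in Yu \cite{Yu} and Seshadri \cite{Sesh}, or
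contain large constants; see Goldberg and Li \cite{GL} and the review
there.

Our starting point is the theory of losses during a busy period. Let
$L_{m,n}$ be their number, and let $\lambda=m\mu$. Then $\E L_{1,n}=1$
for every $G$ and $n$ \cite{A97,Righter,W02}, and $\E L_{m,n}=m^m/m!$
for exponential service \cite{PRX}. Abramov \cite{A05} proposed to
compare general multiserver systems with Markovian ones by level
crossings. He stated that $\E L_{m,n}\geq m^m/m!$ if $G$ is NBU, that
is, if $\overline G(x+y)\leq\overline G(x)\overline G(y)$ for all
$x,y\geq0$, where $\overline G=1-G$. His argument carries the PASTA
property \cite{W82} over from arrivals to service completions, where it
is not available in general. This leads to the following question.
\textit{What replaces PASTA at service epochs, and does it make Erlang's
formulae into bounds?}

We answer it for the class $\cH$ of distributions of
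\begin{equation}\label{class}
\theta_0+\sum_{j\geq1}\theta_jE_j,\qquad \theta_j\geq0,\qquad
0<\sum_{j\geq0}\theta_j<\infty,
\end{equation}
where the $E_j$ are independent exponential variables of mean 1. By
$\cH_0$ we denote the subclass of hypoexponential distributions, for
which $\theta_0=0$ and the sum is finite. Thus $\cH$ contains the
Erlang, constant and shifted exponential distributions.

Let $G\in\cH$. We prove that the loss probability never exceeds that of
the $M/M/m/n$ system with the same $\lambda$ and $\mu$, and that
$\E L_{m,n}\geq m^m/m!$ when $\lambda=m\mu$. For $n=\infty$ and
$\lambda<m\mu$ we prove that the stationary waiting time satisfies
$$
\Prob\{W>x\}\leq C\,\mathrm{e}^{-(m\mu-\lambda)x},\qquad x\geq0,
$$
where $C$ is Erlang's delay probability. The right-hand side is the
exact value for exponential service. Hence a system that meets a loss or
waiting time target according to Erlang's formulae meets it for every
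$G\in\cH$ with the same mean. We know of no earlier proof of these
bounds for general $m$, even for Erlang service. We also show that the
NBU assumption is not enough for the bounds on $\E L_{m,n}$ and $W$, so
that the statement in \cite{A05} is false in that generality. Whether an
increasing failure rate is enough is not settled here.

The replacement for PASTA is Theorem \ref{rounds}. It concerns any
Markov system of event counters, finite up to translation and
irreducible, in which an event can only speed up events of other types.
The stationary flow of such a system is a positive combination of
cycles that contain exactly one event of each type. So the states seen
by different events can be coupled to differ by at most one event of
each type. No product form is required.

That the stationary flow of a finite chain is a combination of
\textit{some} cycles is classical \cite{Kal}; the point here is that the
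shortest possible cycles suffice. We use the basic coupling of
attractive systems \cite{Lig} and the description of queues by event
counts \cite{GY}. The vertices of our cycles form the simplices of
Hajek's theory of multimodular functions \cite{Hajek}. Letting the
dynamics act on edges is related to the gradient intertwinings for
birth--death processes in \cite{CJ}.

Section \ref{Markov} treats the Markovian system and reduces the bounds
on the number of customers to a family of level-crossing inequalities.
Section \ref{General} proves these inequalities. Section \ref{Theorems}
contains the theorems on losses and delays and the NBU counterexample.
Section \ref{Finite} extends the loss bound to finite sources.

\section{The $M/M/m/n$ queueing system}\label{Markov}

\noindent Put $K=m+n$, $a=\lambda/\mu$, $\rho=a/m$ and
$\mu_k=\mu\min(k,m)$. Whenever $n=\infty$ we assume $\rho<1$. The
stationary probabilities $p_k$ of the $M/M/m/n$ system are determined by
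the equality of up- and down-crossing rates,
\begin{equation}\label{w}
w_k:=\lambda p_{k-1}=\mu_kp_k,\qquad 1\leq k\leq K.
\end{equation}
For finite $n$ this gives $p_K/p_0=\rho^na^m/m!$. For $n=\infty$ put
$C=\sum_{k\geq m}p_k$; then $\sum_{k\geq l}p_k=C\rho^{l-m}$ for
$l\geq m$.

For another distribution $(\pi_k)$ on the same set, we measure the
failure of \eqref{w} by the sums
\begin{equation}\label{Delta}
\Delta_k=\sum_{i=1}^k(\mu_i\pi_i-\lambda\pi_{i-1}).
\end{equation}
The next lemma is an instance of the comparison of generators through
the Poisson equation (cf.\ \cite{vDP}).

\begin{lem}\label{compare}
Suppose that $\Delta_k\geq0$ for all $k$, and that $\Delta_K=0$ if
$K<\infty$, or $\Delta_k\to0$ if $K=\infty$.

\textup{(i)} If $K<\infty$, then $\pi_K\leq p_K$ and $\pi_0\leq p_0$.

\textup{(ii)} If $K<\infty$ and $\rho\geq1$, then
$\pi_k/p_k\geq\pi_0/p_0$ for all $k$.

\textup{(iii)} If $K=\infty$, then
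$\sum_{k\geq l}\pi_k\leq C\rho^{l-m}$ for all $l\geq m$.

\noindent If $m\geq2$ and $\Delta_1>0$, the inequalities in
\textup{(i)}, and those in \textup{(ii)} for $k\geq1$, are strict.
\end{lem}

\begin{proof}
Put $P_k=\sum_{i\geq k}p_i$, $\alpha_k=(1-P_k)/w_k$ and
$\beta_k=P_k/w_k$. By \eqref{w},
$$
\alpha_1=1/\lambda,\qquad \lambda\alpha_{k+1}=1+\mu_k\alpha_k,\qquad
\mu_k\beta_k=1+\lambda\beta_{k+1},
$$
where $\beta_{K+1}=0$ if $K<\infty$. Since $\mu_k$ is nondecreasing,
induction shows that $\alpha_k$ is strictly increasing. For $K<\infty$,
backward induction shows that $\beta_k$ is strictly decreasing. For
$K=\infty$ we have $\beta_k=1/(m\mu-\lambda)$ for all $k\geq m$.

Fix a level $l\geq1$. Let $\varphi_k=P_l\alpha_k$ for $k\leq l$ and
$\varphi_k=(1-P_l)\beta_k$ for $k\geq l$; the two expressions agree at
$k=l$. Then $w_k\varphi_k=\sum_{i\geq k}p_i(1_{\{i\geq l\}}-P_l)$, so
$$
\mu_k\varphi_k-\lambda\varphi_{k+1}=1_{\{k\geq l\}}-P_l,\qquad
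0\leq k\leq K,
$$
the first term being zero for $k=0$. Multiply by $\pi_k$ and sum by
parts. As $\varphi$ is eventually constant when $K=\infty$, in both
cases we obtain
\begin{equation}\label{parts}
\sum_{k\geq l}\pi_k-P_l
=-\sum_{1\leq k<K}\Delta_k(\varphi_{k+1}-\varphi_k).
\end{equation}
For $K<\infty$, the sequence $\varphi_1,\dots,\varphi_K$ is strictly
increasing if $l=K$ and strictly decreasing if $l=1$. This gives (i).
For $K=\infty$ and $l\geq m$ it is nondecreasing, which gives (iii).

Finally, $\Delta_i-\Delta_{i-1}=w_i(\pi_i/p_i-\pi_{i-1}/p_{i-1})$. Hence
for $k\geq1$
$$
\frac{\pi_k}{p_k}-\frac{\pi_0}{p_0}
=\frac{\Delta_k}{w_k}
+\sum_{1\leq i<k}\Delta_i\Big(\frac1{w_i}-\frac1{w_{i+1}}\Big).
$$
If $\rho\geq1$, then $w_{i+1}/w_i=\lambda/\mu_i\geq1$, and
$w_2/w_1\geq m$. This gives (ii). The assertions on strictness are read
off from the terms containing $\Delta_1$.
\end{proof}

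\section{$M/GI/m/n$ queueing systems}\label{General}

\noindent From now on $N$ is the stationary number of customers in the
$M/GI/m/n$ system, $\pi_k=\Prob\{N=k\}$, and $\Delta_k$ is given by
\eqref{Delta}. Little's formula for the busy servers shows that
$\Delta_K=0$ if $K<\infty$, and that $\Delta_k\to0$ if $K=\infty$. The
main task of this section is the following lemma.

\begin{lem}\label{key}
If $G\in\cH$, then
\begin{equation}\label{keyineq}
0\leq\Delta_k\leq\lambda\pi_k,\qquad 1\leq k<K.
\end{equation}
If $G\in\cH_0$ is not exponential and $1\leq n<\infty$, then
$\Delta_1>0$.
\end{lem}

We first prove a theorem on general systems of counters, and then
return to the queue.

\medskip
\textit{Monotone counter systems}. Let $I$ be a finite set of at least
two event types. We write $e_i$ for the unit vectors of $\mathbb{Z}^I$
and $\one$ for their sum. Vectors are ordered coordinatewise. Two
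vectors belong to the same \textit{class} if they differ by a multiple
of $\one$.

\begin{defn}\label{mcs}
A \textit{monotone counter system} is a Markov chain on a set
$\cX\subset\mathbb{Z}^I$ that jumps from $x$ to $x+e_i$ at rate
$r_i(x)$, and has the following properties.

(a) $\cX$ is a union of finitely many classes, and
$r_i(x+\one)=r_i(x)$.

(b) If $x,y\in\cX$, $x\leq y$ and $x_i=y_i$, then $r_i(x)\leq r_i(y)$.

(c) The rates are not all zero, and the chain of classes is irreducible.
\end{defn}

Let $\Pi$ be the stationary distribution of the chain of classes. An
\textit{edge} of type $j$ is a pair $(x,j)$ with $x,x+e_j\in\cX$; it
leads from $x$ to $x+e_j$. A \textit{path} is a finite, possibly empty,
sequence of consecutive edges. A \textit{round} is a path from some $x$
to $x+\one$. It necessarily contains exactly one edge of each type.

Edges and rounds are also identified under translation by $\one$, so
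there are finitely many of them. We denote by $[\gamma]$ the measure
that counts the edges of a path $\gamma$. The \textit{stationary flow}
is the measure
$$
F(x,j)=\Pi(x)r_j(x).
$$
After normalization, $F(\cdot,j)$ is the distribution of the state seen
just before an event of type $j$.

\begin{thm}\label{rounds}
In every monotone counter system there are weights $\omega(\gamma)\geq0$
on the rounds such that
\begin{equation}\label{rep}
F=\sum_\gamma\omega(\gamma)[\gamma].
\end{equation}
Consequently all types of events have the same rate
$v=\sum_\gamma\omega(\gamma)$. If a round is chosen with probabilities
$\omega(\gamma)/v$, and $\xi^j$ is the initial state of its edge of type
$j$, then for every $j\in I$ and every function $g$ of the class
\begin{equation}\label{palm}
\E_\Pi[r_jg]=v\,\E g(\xi^j).
\end{equation}
\end{thm}

To prove this, we let the dynamics move paths as well as states. The
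flow $F$ turns out to be invariant, while each single edge eventually
either disappears or grows into a round.

Let $\Lambda$ exceed all the rates. For $i\in I$ and $0\leq u<\Lambda$
put
$$
T_{i,u}x=x+e_i1_{\{u<r_i(x)\}}.
$$
These maps send $\cX$ to itself and commute with translation by $\one$.
By (b) they preserve order. For an edge $(x,j)$ we also have
\begin{equation}\label{rates}
r_i(x)\leq r_i(x+e_j)\quad(i\neq j),\qquad r_j(x+e_j)\leq r_j(x).\end{equation}
The second inequality is (b) applied to $x+e_j-\one\leq x$.

Define the image of the edge $(x,j)$ under $T=T_{i,u}$ as follows. For
$i\neq j$,
$$
T(x,j)=\begin{cases}
(x+e_i,j), & u<r_i(x),\\
(x,j),\,(x+e_j,i), & r_i(x)\leq u<r_i(x+e_j),\\
(x,j), & u\geq r_i(x+e_j).
\end{cases}
$$
For $i=j$,
$$
T(x,j)=\begin{cases}
(x+e_j,j), & u<r_j(x+e_j),\\
\mbox{the empty path}, & r_j(x+e_j)\leq u<r_j(x),\\
(x,j), & u\geq r_j(x).
\end{cases}
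$$
By \eqref{rates} these cases are exclusive and exhaustive. In each of
them the image is a path from $Tx$ to $T(x+e_j)$. We define the image of
a path by concatenation. In particular, the image of a round is a round.

Choose $i$ and $u$ independently and uniformly. Let $\mathcal{P}$ be the
linear operator on measures on edges that sends $[\epsilon]$ to
$\E[T_{i,u}\epsilon]$ for each edge $\epsilon$.

\begin{property}\label{invariance}
$\mathcal{P}F=F$.
\end{property}

\begin{proof}
We compute the mass lost and gained by an edge $(y,j)$, omitting the
common factor $1/(|I|\Lambda)$. Terms that involve states outside $\cX$
are zero. The edge is absent from its own image exactly when $u<r_i(y)$.
So the loss is
$$
r_j(y)\,\Pi(y)\sum_ir_i(y).
$$
Put $z_i=y-e_i$. For $i\neq j$, the edge $(z_i,j)$ can be shifted onto
$(y,j)$, and the edge $(z_i,i)$ can be extended by $(y,j)$. Together
they contribute
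$$
\Pi(z_i)r_j(z_i)\,r_i(z_i)+\Pi(z_i)r_i(z_i)\big(r_j(y)-r_j(z_i)\big)
=r_j(y)\,\Pi(z_i)r_i(z_i).
$$
The only other gain is from the shift of $(z_j,j)$, and it equals
$r_j(y)\Pi(z_j)r_j(z_j)$. The total gain is therefore
$r_j(y)\sum_i\Pi(z_i)r_i(z_i)$. By the balance equation for $\Pi$ at
$y$, it equals the loss.
\end{proof}

\begin{property}\label{coalescence}
Apply independent random maps $T_{i,u}$ successively to an edge. With
probability 1, from some step on its image is empty or is a round.
\end{property}

\begin{proof}
The endpoints $x,y$ of the image always satisfy $x\leq y\leq x+\one$.
Thus $y-x$ is the indicator of a set $A\subset I$. The image is empty if
$A=\emptyset$ and is a round if $A=I$, and both cases persist once they
occur. Up to translation, the pair $(x,y)$ is a finite Markov chain. It
is therefore enough to show that $A=\emptyset$ is accessible from any
pair with $A\neq I$.

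We claim that if $A\neq\emptyset$, then $r_i(x)>0$ for some $i\in A$. By
(c), for some $k\geq1$ there is a path from $y-k\one$ to $y$ whose edges
all have positive rates. Let $(z,i)$ be the first of its edges on which
a coordinate $i\in A$ reaches its final value $y_i$. Then $z\leq x$ and
$z_i=x_i$. By (b), $r_i(x)\geq r_i(z)>0$, as claimed.

For such an $i$ apply $T_{i,u}$ with $u<r_i(x)$. This increases $x$ and
does not enlarge $A$. Repeat the step while $A$ is nonempty. The
coordinates outside the initial set $A$ never move, and by (a) only
finitely many states have a given value of one coordinate. So the
procedure stops, and then $A=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rounds}]
Let $\Gamma_t(\epsilon)$ be the image of the edge $\epsilon$ after $t$
random maps. By Property \ref{invariance},
$$
F=\mathcal{P}^tF=\sum_\epsilon F(\epsilon)\,\E[\Gamma_t(\epsilon)].
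$$
Each image has at most $|I|$ edges. Hence, by Property
\ref{coalescence}, as $t\to\infty$
$$
F=\sum_\gamma\omega_t(\gamma)[\gamma]+o(1),\qquad
\omega_t(\gamma)=\sum_\epsilon F(\epsilon)\Prob\{\Gamma_t(\epsilon)=\gamma\},
$$
where $\gamma$ runs over the rounds. The weights $\omega_t$ are bounded,
and any of their limit points satisfies \eqref{rep}. Summing \eqref{rep}
against $g$ over the edges of type $j$ gives \eqref{palm}.
\end{proof}

\medskip
\textit{The queue as a counter system}. Let $n<\infty$ and $G\in\cH_0$.
A service consists of $d$ exponential phases with rates
$\nu_1,\dots,\nu_d$, where $\sum_j\mu/\nu_j=1$. Let $x_0$ count the
admitted customers, and let $x_j$ count the completions of phase $j$.
Then $N=x_0-x_d$, and $\min(x_0,x_d+m)$ services have begun. The rates
are
\begin{equation}\label{queue}
\begin{aligned}
r_0(x)&=\lambda1_{\{x_0-x_d<K\}},\\
r_1(x)&=\nu_1\big(\min(x_0,x_d+m)-x_1\big),\\
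r_j(x)&=\nu_j(x_{j-1}-x_j),\qquad 2\leq j\leq d.
\end{aligned}
\end{equation}
Let $\cX$ consist of the states accessible from the multiples of $\one$.
Each $r_i$ is nondecreasing in all coordinates other than $x_i$, and the
empty system can be reached from every state. So this is a monotone
counter system. Overtaking plays no part in it, because the counters do
not record which customer completes a phase.

The number of servers in phase $j$ is $r_j/\nu_j$. Therefore
\begin{equation}\label{average}
\mu_N=\sum_{j=1}^d\frac{\mu}{\nu_j}\,r_j.
\end{equation}

\begin{proof}[Proof of Lemma \ref{key}]
\textit{Step 1: finitely many phases}. Let $G\in\cH_0$ and $n<\infty$.
Along a round, $N$ goes up once and down once. It thus takes two values
$\ell$ and $\ell+1$, and
$$
N(\xi^0)=\ell,\qquad \ell\leq N(\xi^j)\leq\ell+1\quad(1\leq j\leq d).
$$
For $k<K$, relation \eqref{palm} gives
$v\Prob\{\ell\leq k\}=\lambda\Prob\{N\leq k\}$, and then
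$$
\lambda\Prob\{N\leq k-1\}\leq\E[r_j;\,N\leq k]\leq\lambda\Prob\{N\leq k\}.
$$
By \eqref{average} the same bounds hold for $\E[\mu_N;\,N\leq k]$, which
is \eqref{keyineq}. More precisely, for \textit{any} representation
\eqref{rep},
\begin{equation}\label{exact}
\Delta_k=v\sum_{j=1}^d\frac{\mu}{\nu_j}\,\Prob\{N(\xi^j)=\ell=k\}.
\end{equation}

\textit{Step 2: strictness}. Let $d\geq2$ and $n\geq1$. For
$1\leq k\leq m$, let $\gamma_k$ be the round that starts with $k$
customers, all in phase $d$, and has its events in the order
$0,d,1,\dots,d-1$. The first edge of $\gamma_m$ has positive flow, so it
lies on a round of positive weight. All edges of that round have
positive rates. This forces the order $d,1,\dots,d-1$ after the arrival,
so the round is $\gamma_m$, up to the choice of its starting point.

Applying $\mathcal{P}$ to \eqref{rep} gives another representation of
$F$ by rounds, by Property \ref{invariance}. If $k\geq2$, every state of
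$\gamma_k$ has a server in phase $d$, and so
$T_{d,u}\gamma_k=\gamma_{k-1}$ for $u<\nu_d$. After $m-1$ applications
of $\mathcal{P}$ the round $\gamma_1$ has positive weight. Then
\eqref{exact} gives $\Delta_1>0$.

\textit{Step 3: the class $\cH$}. Let $G\in\cH$ and $n<\infty$. In
\eqref{class}, replace $\theta_0+\sum_{j>q}\theta_jE_j$ by an Erlang
variable of order $q$ with the same mean. This gives distributions
$G_q\in\cH_0$ of mean $1/\mu$ that converge weakly to $G$. We show that
their stationary probabilities converge as well.

Let $f_k$ be the number of arrivals in a busy cycle who find $k$
customers, so that $f_0=1$. By regeneration and PASTA,
\begin{equation}\label{cycle}
\E f_k=\pi_k/\pi_0.
\end{equation}
Give all the systems the same arrivals, and couple the service times so
that they converge almost surely. In the limiting system no arrival
coincides with a departure, with probability 1. By induction on $i$, the
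number found by the $i$th arrival therefore equals its limiting value
for all large $q$.

For $G_q$, the expected work present just after an arrival, given the
past, is at most $K/\mu$. By Jensen's inequality the next arrival finds
the system empty with conditional probability at least
$\mathrm{e}^{-aK}$. So the number of arrivals in a cycle has a geometric
tail, uniformly in $q$. It follows that $\E f_k$ and $\pi_k$ converge,
and \eqref{keyineq} passes to the limit.

\textit{Step 4: unlimited waiting room}. Let $n=\infty$ and $\rho<1$.
Construct the stationary system on the whole time axis from its marked
Poisson input \cite{KW,Loynes}. It is empty with positive probability,
since interarrival times are unbounded. By ergodicity it has been empty
at arbitrarily remote times in the past.

Feed the same input to the system of capacity $K$. A rejected customer
acts as one with zero service time, and waiting times are nondecreasing
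in service times by the Kiefer--Wolfowitz recursion. Hence the finite
system, started empty when the infinite one is empty, is empty at all
later such times. This defines its stationary version. The two systems
agree at time 0 if fewer than $K$ customers have arrived since the
infinite one was last empty. So the stationary distributions converge in
total variation as $K\to\infty$, and \eqref{keyineq} follows.
\end{proof}

For waiting times we apply Theorem \ref{rounds} again, with additional
counters that remember past arrivals.

\begin{lem}\label{hazard}
Let $G\in\cH_0$, $n=\infty$ and $\rho<1$. Then
$\overline W(x)=\Prob\{W>x\}$ is absolutely continuous on $[0,\infty)$,
and
$$
-\overline W'(x)\geq(m\mu-\lambda)\overline W(x)
\quad\mbox{for almost all }x>0.
$$
\end{lem}

\begin{proof}
Let $A(t)$ and $D(t)$ count the arrivals and departures of the
stationary system, normalized so that $A(t)-D(t)=N(t)$. Put
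$Z_x=A(-x)-D(0)$. Here $r_d$ denotes the departure intensity at time 0,
which is at most $m\nu_d$. We first prove that for $x>0$
\begin{equation}\label{Z}
m\mu\,\Prob\{Z_x\geq m\}\leq\E[r_d;\,Z_x\geq m].
\end{equation}

Let every admitted customer start an independent timer consisting of $q$
exponential stages of rate $q/x$. Let $y_s$ count the completions of
stage $s$. Its rate is $(q/x)(y_{s-1}-y_s)$, where $y_0=x_0$. Admit an
arrival only if $x_0-x_d<K$ and $x_0-y_q<K$, and keep the service rates
in \eqref{queue}. The result is again a monotone counter system.

Along a round, $Z=y_q-x_d$ goes up once and goes down once, on the edge
of type $d$. Thus $Z(\xi^j)\leq Z(\xi^d)$, and \eqref{palm} gives
$\E[r_j;\,Z\geq m]\leq\E[r_d;\,Z\geq m]$. If $Z\geq m$, then $N\geq m$.
So by \eqref{average}
$$
m\mu\,\Prob\{Z\geq m\}\leq\E[r_d;\,Z\geq m].
$$
Let $K\to\infty$ as in Step 4, now calling the system empty when it has
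no customers and no running timers. Then let $q\to\infty$. If $X_q$ is
the duration of a timer, Campbell's formula gives
$\E|Z-Z_x|\leq\lambda\E|X_q-x|\to0$. This proves \eqref{Z}.

A customer arriving at time 0 would wait longer than $x$ exactly when
$A(0)-D(x)\geq m$. By PASTA and stationarity,
$$
\overline W(x)=\Prob\{A(0)-D(x)\geq m\}=\Prob\{Z_x\geq m\}.
$$
As $x$ grows, the first of these events ceases to hold at the departure
that finds $A(0)-D(x-)=m$. Hence $\overline W$ is absolutely continuous,
and $-\overline W'(x)=\E[r_d;\,Z_x=m]$ almost everywhere.

On the other hand, a departure at time $t$ finds $A(t-x)-D(t-)\geq m+1$
exactly when it starts the service of a customer who has waited at least
$x$. So $\E[r_d;\,Z_x\geq m+1]=\lambda\overline W(x)$ for $x>0$. Thus
\eqref{Z} reads
$m\mu\overline W(x)\leq-\overline W'(x)+\lambda\overline W(x)$.
\end{proof}

\section{Theorems on losses and delays in $M/GI/m/n$ queueing
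systems}\label{Theorems}

\noindent We now combine Sections \ref{Markov} and \ref{General}. For
finite $n$ the loss probability is $\pi_K$, and
$\E L_{m,n}=\pi_K/\pi_0$ by \eqref{cycle}.

\begin{thm}\label{losses}
Let $G\in\cH$, $m\geq1$, $0\leq n<\infty$ and $\lambda>0$. Then
\begin{equation}\label{lossbound}
\pi_{m+n}\leq\frac{a^m}{m!}\,\rho^n
\Bigg(\sum_{k=0}^{m-1}\frac{a^k}{k!}
+\frac{a^m}{m!}\sum_{k=0}^n\rho^k\Bigg)^{-1},
\end{equation}
and the expected busy period is at least that of the $M/M/m/n$ system.
If $\lambda\geq m\mu$, then also
\begin{equation}\label{busybound}
\E L_{m,n}\geq\frac{a^m}{m!}\,\rho^n.
\end{equation}
In particular, $\E L_{m,n}\geq m^m/m!$ when $\lambda=m\mu$. All these
inequalities are strict if $m\geq2$, $n\geq1$ and $G\in\cH_0$ is not
exponential.
\end{thm}

\begin{proof}
By Lemma \ref{key} we can apply Lemma \ref{compare}. The right-hand side
of \eqref{lossbound} is $p_K$, and the expected busy period is
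$(1/\pi_0-1)/\lambda$. So part (i) gives the first two assertions. Part
(ii) with $k=K$ gives \eqref{busybound}. Strictness follows from
$\Delta_1>0$.
\end{proof}

Thus at critical load the system loses fewer customers per unit of time
than the Markovian one, but more per busy period. For example, take
$m=2$, $n=1$, $\lambda=2\mu$ and Erlang service of order 2. The balance
equations give $(\pi_0,\dots,\pi_3)=(14,30,34,29)/107$. The loss
probability is $29/107<2/7$, while $\E L_{2,1}=29/14>2$.

\begin{thm}\label{delays}
Let $G\in\cH$, $m\geq1$, $n=\infty$ and $\lambda<m\mu$. Then the
stationary number of waiting customers and the stationary waiting time
are stochastically not greater than in the $M/M/m$ system:
\begin{align}
\Prob\{N\geq m+k\}&\leq C\rho^k,&&k=0,1,\dots,\label{queuebound}\\
\Prob\{W>x\}&\leq C\,\mathrm{e}^{-(m\mu-\lambda)x},&&x\geq0.\label{waitbound}
\end{align}
\end{thm}

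\begin{proof}
Inequality \eqref{queuebound} follows from Lemma \ref{key} and Lemma
\ref{compare}(iii). In particular,
$\overline W(0)=\Prob\{N\geq m\}\leq C$. For $G\in\cH_0$, integration of
the inequality in Lemma \ref{hazard} now gives \eqref{waitbound}.

For $G\in\cH$ take the approximations $G_q$ of Step 3. Let $W_i$ be the
waiting time of the $i$th customer in an initially empty system. Its
distribution increases stochastically to that of $W$ \cite{KW}. So under
$G_q$ each $W_i$ satisfies \eqref{waitbound}. Since $W_i$ is a
continuous function of finitely many service and interarrival times, and
$(x,\infty)$ is open, it satisfies \eqref{waitbound} under $G$ as well.
It remains to let $i\to\infty$.
\end{proof}

The next theorem shows that $\cH$ cannot be replaced by the class NBU in
\eqref{busybound}, \eqref{queuebound} or \eqref{waitbound}.

\begin{thm}\label{NBU}
Let $m=2$, and let $G$ be the distribution of $S=\max(E_1,\delta)$,
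where $\delta>0$. Then $G$ is NBU.

\textup{(i)} If $a=2$ and $1\leq n<\infty$, then $\E L_{2,n}<2$ for all
sufficiently small $\delta$.

\textup{(ii)} If $0<a<2$ is fixed and $n=\infty$, then $\Prob\{W>0\}>C$
for all sufficiently small $\delta$.
\end{thm}

\begin{proof}
We have $\overline G(x)=1$ for $x<\delta$ and
$\overline G(x)=\mathrm{e}^{-x}$ otherwise, so $G$ is NBU. Let
$\delta\leq1$. Then $1/\mu=\delta+\mathrm{e}^{-\delta}\in[1,2]$, and so
$a/2\leq\lambda\leq a$. We shall prove that for small $\delta$
\begin{equation}\label{wrong}
\pi_1<a\pi_0.
\end{equation}
This is enough. In case (i), Little's formula gives
$2\pi_K=2\pi_0+\pi_1$, so that $\E L_{2,n}=1+\pi_1/(2\pi_0)<2$. In case
(ii) it gives $2\pi_0+\pi_1=2-a$. Then $\pi_0>(2-a)/(2+a)=p_0$, and
$\Prob\{W>0\}=a-1+\pi_0>C$.

Let $\lambda h(u)$ be the stationary rate of service starts with the
following property: if that service were prolonged indefinitely, no
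other customer would be present $u$ time units later. The length of the
service is independent of this property, and simultaneous departures
have probability zero. Counting the time spent with one customer, and
the ends of busy periods, we obtain
$$
\pi_1=\lambda\int_0^\infty\overline G(u)h(u)\,\mathrm{d}u,\qquad
\pi_0=\E h(S).
$$
On $(\delta,\infty)$ the density of $G$ equals $\overline G$. Therefore
\begin{equation}\label{difference}
\frac{\pi_1-a\pi_0}{\lambda}
=\int_0^\delta\big(h(u)-\pi_0\big)\,\mathrm{d}u
-(1-\mathrm{e}^{-\delta})\big(h(\delta)-\pi_0\big).
\end{equation}

We evaluate $h(u)$ for $u\leq\delta$. No service that begins after the
given start can end within time $u$. So the property holds exactly when
nobody is waiting, nobody arrives within time $u$, and the other service
in progress, if any, ends within time $u$. Starts with no other customer
present have rate $\lambda\pi_0$. Starts with exactly one other customer
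occur at arrivals that find one customer and at departures that leave
two. By level crossing, their rate is $\lambda(\pi_1+\pi_2)$.

If the other service has age at least $\delta$, it ends within time $u$
with probability $1-\mathrm{e}^{-u}$. For any age this probability is at
most $2\delta$. Moreover, a start is followed by another one in less
than $\delta$ only if an arrival occurs or the other service ends. This
has probability at most $(\lambda+2)\delta$, and there is at most one
such later start. So the starts at which the other service has age less
than $\delta$ have rate $O(\delta)$. Uniformly in $u\leq\delta$, we get
$$
h(u)=\mathrm{e}^{-\lambda u}
\big(\pi_0+(\pi_1+\pi_2)(1-\mathrm{e}^{-u})\big)+O(\delta^2)
=\pi_0+\kappa u+O(\delta^2),
$$
where $\kappa=\pi_1+\pi_2-\lambda\pi_0$. By \eqref{difference},
\begin{equation}\label{expansion}
\pi_1-a\pi_0=-\tfrac12\lambda\kappa\delta^2+O(\delta^3).
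\end{equation}

Next, $\pi_2$ is bounded away from zero as $\delta\to0$. Indeed, in case
(ii) we have $\pi_0+\pi_1\geq1-a/2$. In case (i), mean residual service
times are at most $1/\mu$ by the NBU property, and the argument of Step
3 gives $\pi_0\geq\mathrm{e}^{-aK}$. A service of any age lasts another
unit of time with probability at least $\mathrm{e}^{-2}$. So from any
state with $N\leq1$, the probability that $N=2$ one unit of time later
is bounded below.

If \eqref{wrong} fails, then $\kappa\geq\pi_2$, because $\lambda\leq a$.
For small $\delta$ the right-hand side of \eqref{expansion} is then
negative, which is a contradiction.
\end{proof}

\section{Finite sources}\label{Finite}

\noindent Theorem \ref{rounds} does not need Poisson input. Let
$K\geq1$ customers circulate between two stations with $m$ and $m'$
servers. Let the service time distributions be $G$ and $G'$, with means
$1/\mu$ and $1/\mu'$. This is the machine repair model with spares and
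several repairmen. For $m'=1$, exponential $G'$ and $K=m+n$, the first
station is the $M/GI/m/n$ queue.

\begin{thm}
If $G,G'\in\cH_0$, the throughput is at least that of the system with
exponential service times of the same means.
\end{thm}

\begin{proof}
Let $N$ be the number of customers at the first station, and put
$\lambda_k=\mu'\min(K-k,m')$. For the exponential system, let $p_k$ be
the stationary probabilities, let $v_0$ be the throughput, and put
$w_k=\mu_kp_k=\lambda_{k-1}p_{k-1}$. For $1\leq k\leq K$ define
$$
\varphi_k=\frac1{w_k}\sum_{i\geq k}p_i(v_0-\lambda_i)
=1-\frac1{w_k}\sum_{i\geq k}p_i(\mu_i-v_0).
$$
The sequence $\lambda_i$ is nonincreasing, $\mu_i$ is nondecreasing, and
both have mean $v_0$. So $0\leq\varphi_k\leq1$. Also
\begin{equation}\label{poisson}
\mu_k\varphi_k+\lambda_k(1-\varphi_{k+1})=v_0,\qquad0\leq k\leq K.
\end{equation}
Subtracting consecutive equations gives
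$$
\lambda_k(\varphi_{k+1}-\varphi_k)-\mu_{k-1}(\varphi_k-\varphi_{k-1})
=(\mu_k-\mu_{k-1})\varphi_k+(\lambda_k-\lambda_{k-1})(1-\varphi_k).
$$

Suppose that $\varphi_s>\dots>\varphi_t$, with $s<t$, is a maximal
decreasing run. The left-hand side is negative at $k=s$ and positive at
$k=t$. The right-hand side is nondecreasing in the value
$\varphi_k\in[0,1]$. For a fixed value it is nonincreasing in $k$, since
$\mu_k$ and $\lambda_k$ are concave. It is thus no greater at $t$ than
at $s$, a contradiction. So $\varphi$ is nondecreasing.

Now take the system with phases. Its counters $x_1,\dots,x_d$ and
$x'_1,\dots,x'_{d'}$ have service rates of the form \eqref{queue}, with
$x_0$ replaced by $x'_{d'}$ at the first station and by $x_d+K$ at the
second. They form a monotone counter system, and its event rate $v$ is
the throughput. Along a round, $N$ again takes only two values $\ell$
and $\ell+1$. By \eqref{palm} and \eqref{average}, applied at each
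station,
$$
\E[\mu_N\varphi_N]\leq v\,\E\varphi_{\ell+1},\qquad
\E[\lambda_N(1-\varphi_{N+1})]\leq v\,\E(1-\varphi_{\ell+1}).
$$
Adding these inequalities and using \eqref{poisson}, we obtain
$v_0\leq v$.
\end{proof}

\end{document}
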